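\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\sX}{\mathcal X}
\newcommand{\sS}{\mathcal S}
\newcommand{\sN}{\mathcal N}
\newcommand{\sB}{\mathcal B}
\newcommand{\sK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ltot}{\lambda_{\mathrm{tot}}}
\newcommand{\tmin}{\tau_{\min}}
\newcommand{\tmax}{\tau_{\max}}
\newcommand{\lru}{\textsc{LRU}}
\newcommand{\simlru}{\textsc{SIM-LRU}}
\newcommand{\rndlru}{\textsc{RND-LRU}}
\newcommand{\qlrud}{$q$\textsc{LRU}-$\Delta C$}

\begin{document}

\title{Large Similarity Caches Can Oscillate\\ under Independent Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

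\begin{abstract}
The characteristic time approximation replaces an \lru{}-like cache by one in which objects expire after a constant idle time. It is asymptotically exact for classic \lru{}, and it is widely assumed for similarity caches, where a request may be served by a nearby stored object.
We show that it can fail for similarity caches in steady state, under Poisson requests and in the scaling used for the classic results. For every $M$ we construct a finite set of objects in the Euclidean plane with the following property. When the catalog consists of many distant copies of this set and the cache grows in proportion, the eviction age and the miss rate of \simlru{} oscillate forever, and the stationary miss ratio is at least $M$ times the predicted one. The construction uses widely separated request rates, and its miss ratio is small in absolute terms.
We also prove that a weaker form of the approximation holds for \simlru{}, \rndlru{} and \qlrud{} on arbitrary catalogs. If each object can serve a bounded request rate and the total rate is $O(k)$, a cache of size $k$ is reproduced, up to $o(k)$ objects and for a time of order $\log k$, by a deterministic but time-varying timer.
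\end{abstract}

\section{Introduction}
A similarity cache may answer a request with a stored object that is close to the requested one. The idea was proposed for image retrieval~\cite{falchi08} and contextual advertising~\cite{pandey09}, and it has returned as semantic caching for language models~\cite{biton26,kulkarni26}. Its basic policy is \simlru{}~\cite{pandey09}. If the nearest stored object lies within a given radius of the request, that object is served and moved to the front of a list. Otherwise the requested object is fetched and put at the front, and the last object of the list is evicted.

The main tool for analyzing such lists is the characteristic time approximation (CTA)~\cite{fagin77,che02}. It postulates that an object is evicted after a constant time $T$ without use, as in a time-to-live (TTL) cache, and it chooses $T$ so that the expected number of stored objects equals the capacity. For exact \lru{} under independent requests, the CTA becomes exact when the cache and the catalog grow together~\cite{fagin77,fricker12,jiang18}.

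No general result of this kind has been available for similarity caching. Neglia, Garetto and Leonardi~\cite{neglia19} assume the CTA in their analysis of the policy \qlrud{}. They close their paper by asking how far the asymptotic justifications carry over from exact caching, and whether the CTA can predict the cost of a similarity cache. Ben Mazziane, Alouf, Neglia and Menasche~\cite{benmazziane22,benmazziane23} build TTL models of \simlru{} and of its randomized version \rndlru{} and validate them numerically; the asymptotic error is listed as future work in~\cite{benmazziane22}.

The CTA contains two hypotheses: that a timer can stand in for the capacity constraint, and that this timer is constant. We prove the first in wide generality and disprove the second. More precisely:
\begin{enumerate}
\item we show that \simlru{}, \rndlru{} and \qlrud{}, on finite or continuous catalogs, follow a TTL cache with a deterministic time-varying timer for a time of order $\log k$, provided that each object can serve a bounded request rate and the total rate is $O(k)$;
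\item we construct planar instances, with stationary Poisson requests and with every object similar to at most four others, in which the eviction age and the miss rate of an arbitrarily large \simlru{} cache oscillate forever, both from an empty cache and in steady state;
\item we show that, in these instances, every solution of the characteristic time equation underestimates the stationary miss ratio by a factor that can be made arbitrarily large.
\end{enumerate}
The last statement concerns the TTL model that keeps all dependencies among similar objects. The error is thus due to the constant timer alone, and a finer treatment of those dependencies cannot remove it.

Several ingredients have precedents. Time-dependent characteristic times were used for exact caching by Gast and Van Houdt~\cite{gast17}. Bena\"im and Le Boudec~\cite{benaim08} pointed out that fixed-point methods may fail when a mean-field equation has a limit cycle, and Cho, Le Boudec and Jiang~\cite{cho12} exhibited this effect for backoff protocols. Our oscillator is of the activator--inhibitor type~\cite{wilson72}, and its analysis follows the ideas of fluid limits~\cite{kurtz70} and of small random perturbations~\cite{freidlin}. What is new is that the nearest-neighbor rule of \simlru{} can produce such dynamics by itself.

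Section~\ref{s:model} defines the policies and the CTA. Section~\ref{s:positive} proves the positive result. Section~\ref{s:negative} describes the oscillating cache and proves the main theorem, and Sect.~\ref{s:extensions} extends it to continuous catalogs. The longer arguments are in the appendices.

\begin{table}[t]
\caption{Notation}
\centering
\begin{tabular}{ll}
\hline
$k$, $\sX$, $\sS_t$ & cache size, catalog, set of objects stored at time $t$\\
$\sN(x)$ & objects that may serve a request for $x$\\
$\ltot$, $\Lambda$ & total request rate, largest rate that one object can serve\\
$A(t)$, $m(t)$ & eviction age, instantaneous miss rate\\
$T$, $T(t)$ & timer of a TTL cache\\
$n$ & number of blocks in the catalog\\
$nZ(t)$ & number of ordinary objects that are not stored\\
$U_i(t)$ & fraction of the switches of type $i$ that are off\\
\hline
\end{tabular}
\end{table}

\section{Main assumptions}
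\label{s:model}
We use the stochastic setting of~\cite{neglia19}. The catalog $\sX$ is a finite set or a Borel subset of $\mathbb R^p$. Requests form a Poisson process with time-independent intensity measure $\lambda$ and total rate $\ltot=\lambda(\sX)<\infty$. A request for $x$ may be served by the objects of a set $\sN(x)\ni x$, for example those whose approximation cost $C_a(x,y)$ does not exceed the retrieval cost $C_r$. We write
\[
\Lambda \triangleq \sup_y \lambda\big(\{x : y\in \sN(x)\}\big).
\]

We describe the list through time stamps. An object is \emph{stamped} with the current time whenever it is inserted or refreshed, and it keeps its last stamp after an eviction. The cache $\sS_t$ consists of the $k$ objects with the most recent stamps, or of all stamped objects if there are fewer than $k$. Ties are broken by a fixed order on $\sX$. The objects stored at time $0$ have distinct negative stamps.

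\begin{dfn}
A policy is \emph{local} if a request for $x$ stamps at most two objects of $\{x\}\cup(\sS_t\cap\sN(x))$, and these are a function of $x$, of $\sS_t\cap\sN(x)$, and of an independent random mark carried by the request.
\end{dfn}

For \simlru{} with radius $R$, the set $\sN(x)$ is the closed ball of radius $R$ around $x$. The policy stamps the nearest object of $\sS_t\cap\sN(x)$. If there is none, the request is a \emph{miss} and $x$ is stamped. Stored objects are therefore more than $R$ apart, and we only consider initial states with this property. The policy \qlrud{}~\cite{neglia19} is local too, and so is \rndlru{}~\cite{pandey09} when its hit probability vanishes outside $\sN(x)$.

The \emph{eviction age} $A(t)$ is the age of the oldest stamp in $\sS_t$. For \simlru{}, the \emph{miss rate} is
\[
m(t)\triangleq\lambda\big(\{x:\sS_t\cap\sN(x)=\emptyset\}\big),
\]
and the stationary miss ratio is the stationary mean of $m(t)/\ltot$.

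Let $T(t)$ be a deterministic function such that $t-T(t)$ is non-decreasing. The \emph{TTL version} of a local policy has no capacity limit. It stores the set $\hat\sS_t$ of all objects whose stamp has age at most $T(t)$, and it applies the same stamping rule to $\hat\sS_t$. With a constant timer $T$, any period longer than $T$ without requests empties this cache, so it has a unique stationary regime. The CTA predicts that the real cache performs like that regime for a value of $T$ that solves
\begin{equation}
\label{e:cta}
\E\,|\hat\sS|=k .
\end{equation}

\section{A time-varying characteristic time}
\label{s:positive}
We first show that a timer can replace the capacity constraint if it is allowed to vary.

\begin{thm}
\label{t:positive}
Consider a local policy and an initial list of $k$ objects. There is a deterministic timer $T(t)$ such that the TTL version, started from the same list and fed with the same marked requests, satisfies for all $t\ge0$
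\[
k\le \E|\hat\sS_t|\le k+2
\qquad\text{and}\qquad
\E\,|\sS_t\,\triangle\,\hat\sS_t|\le 2e^{20\Lambda t}\big(1+\sqrt{\ltot t}\,\big).
\]
In particular, if $\Lambda\le B$ and $\ltot\le Bk$, the two caches differ in $O(k^{3/4})$ objects on average for all $t\le(\log k)/(100B)$.
\end{thm}

\begin{proof}
We construct $\sigma(t)=t-T(t)$ as a step function. At time $t_i=i/\ltot$, let $\sigma(t_i)$ be the largest $\sigma$ such that the expected number of objects with stamp at least $\sigma$ in the TTL system is at least $k$. This value is kept until $t_{i+1}$. As a function of $\sigma$, the expected number is left-continuous. It jumps only at the initial stamps, and by at most one. Hence $k\le\E|\hat\sS_{t_i}|\le k+1$. Before $t_{i+1}$ no object expires and each request adds at most one object. So $\sigma(t_{i+1})\ge\sigma(t_i)$, and the first claim holds.

We next bound the variance of $|\hat\sS_t|$. Compare two TTL systems with this timer, one of which receives an additional request at time $s$. Let $D$ be the number of objects that have different stamps in the two systems. Just after time $s$ we have $D\le2$, and the two caches always differ in at most $D$ objects. A later request for $x$ can increase $D$ only if the caches differ on $\sN(x)$. Such requests have rate at most $\Lambda D$, and each increases $D$ by at most $4$. The drift of $D^2$ is then at most $\Lambda D(8D+16)\le24\Lambda D^2$, so $\E D^2\le4e^{24\Lambda t}$ at time $t$.

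The Poincar\'e inequality for Poisson processes~\cite[Thm.~18.7]{last17} bounds the variance of a functional by the integral, with respect to the intensity, of the mean squared change caused by adding one point. It gives $\mathrm{Var}\,|\hat\sS_t|\le4\ltot t\,e^{24\Lambda t}$. With $W_t=\big||\hat\sS_t|-k\big|$ we obtain
\begin{equation}
\label{e:W}
\E W_t\le 2+2\sqrt{\ltot t}\;e^{12\Lambda t}.
\end{equation}

Finally, let $D_t$ count the objects that have different stamps in the real cache and in its TTL version, and let $Y_t=|\sS_t\triangle\hat\sS_t|$. Changing one stamp changes the set of the $k$ most recent objects by at most one exchange. In the TTL system, that set differs from $\hat\sS_t$ in $W_t$ objects. Thus $Y_t\le2D_t+W_t$. As above, $D_t$ increases at rate at most $\Lambda Y_t$ and by at most $4$ each time. Therefore
\[
\E Y_t\le \E W_t+8\Lambda\int_0^t\E Y_s\,\mathrm ds,
\]
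and the result follows from~\eqref{e:W} and Gronwall's inequality.
\end{proof}

\begin{rem}
The requests that the two caches treat differently have rate at most $\Lambda Y_t$, so the theorem also compares their costs. An initially empty cache is covered by filling it with dummy objects that serve no request.
\end{rem}

For exact \lru{}, the stamp of an object is the time of its last request, whatever was evicted in the past. For a similarity cache, evictions determine which objects are stamped later, so the past of the timer influences its future. The next section exploits this feedback.

\section{Oscillations in steady state}
\label{s:negative}
We fix a finite set $\sB\subset\mathbb R^2$ with request rates, which we call a \emph{block}. The catalog consists of $n$ translates of $\sB$ that are more than $R$ apart, and the cache size is proportional to $n$. Different blocks interact only through the shared list. This is the simplest form of the scaling in~\cite{fagin77}. Equation~\eqref{e:cta} does not depend on $n$, and the bounds on $\Lambda$ and $\ltot$ in Theorem~\ref{t:positive} hold with a fixed $B$.

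\begin{thm}
\label{t:main}
For every $M>1$ there are a block $\sB\subset\mathbb R^2$, an integer $\kappa$, and positive constants $m_0$, $\gamma$, $\theta<H$ and $A_-<A_+$, such that the following holds for all sufficiently large $n$. Consider \simlru{} with Euclidean radius $R=20$, a catalog of $n$ blocks, and cache size $k=\kappa n$. It has a unique stationary regime, and:
\begin{enumerate}
\item Equation~\eqref{e:cta} has a solution, and every solution predicts a mean miss rate of at most $m_0n$.
\item Let the cache be stationary or initially empty. For every $t\ge1$, with probability at least $1-e^{-\gamma n}$, the window $[t,t+H]$ contains two intervals of length $\theta$. Throughout one of them $A\ge A_+$ and $m\le m_0n$. Throughout the other $A\le A_-$ and $m\ge(2H/\theta)Mm_0n$.
\item The stationary miss ratio is at least $M$ times every prediction of the CTA. Each of the events $A\ge A_+$ and $A\le A_-$ has stationary probability at least $\theta/(2H)$, so the eviction age does not concentrate as $n\to\infty$.
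\end{enumerate}
\end{thm}

\subsection{The catalog}
Two distinct objects are \emph{similar} if their distance is at most $20$. A block contains many \emph{ordinary} objects, which are similar to nothing, and two \emph{switches}, placed far from each other.

A switch of type~1 has two \emph{sources} $a,a'$, two \emph{gates} $b,b'$, and four \emph{leaves} $c_1,c_2,c_1',c_2'$. Up to a translation,
\[
a=(9,0),\qquad b=(9,14),\qquad c_1=(13,30),\qquad c_2=(26,14),
\]
and the primed objects are their reflections in the vertical axis. The similar pairs are the four sides of the rectangle $a,b,b',a'$ and the pairs $bc_j$ and $b'c'_j$. A switch of type~2 is the same rectangle without leaves. In statements that cover both types, leaves are to be ignored for type~2.

A switch is \emph{on} if one of its gates is stored, and \emph{off} otherwise. Since $a$ is closer to $b$ than to $a'$, a stored gate $b$ is stamped by every request for $a$, $c_1$ or $c_2$. Sources and leaves will be requested often and gates rarely. Up to reflection, a switch will then nearly always be in one of the following \emph{nominal} states.
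\begin{center}
\begin{tabular}{lll}
\hline
 & on & off\\
\hline
type 1 & $\{a',b,c_1',c_2'\}$ & $\{a',c_1,c_2,c_1',c_2'\}$\\
type 2 & $\{a',b\}$ & $\{a'\}$\\
\hline
\end{tabular}
\end{center}
A shorter eviction age turns switches off. A switch of type~1 then takes one more slot, which shortens the eviction age further. A switch of type~2 releases one slot. We will make the first effect three times faster than the second.

The rates depend on an absolute constant $z_1\in(7,8)$, fixed in Lemma~\ref{l:ode}, and on two integers $\ell$ and $L$. We first take $\ell$ large, then $L$ large, and finally $n$ large. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by this choice of $\ell$ and $L$, uniformly in $n$ and in time. Constants in $O(\cdot)$ are absolute. The letter $C$ denotes constants that may depend on everything except $n$, the time and the initial state.

Let $\omega=L^{70}$. A block has $L$ \emph{slow} ordinary objects of rate $\omega$, and $L'=\lfloor(L/z_1)^\ell\rfloor$ \emph{fast} ordinary objects of rate $\ell\omega$. We set $\kappa=L+L'-1$.

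Let $\tau_*=\omega^{-1}\log(L/7)$, $\nu_1=3$ and $\nu_2=1$. Let $\mu_i$ be the larger root of $\mu e^{-\mu\tau_*}=\nu_i$, and note that $\mu_i/\omega\to70$ as $L\to\infty$. Put $\chi=(\log\log L)/\tau_*=o(\omega)$. The objects of the switches have the following rates.
\begin{center}
\begin{tabular}{llll}
\hline
 & each source & each gate & each leaf\\
\hline
type 1 & $\mu_1-2\chi$ & $\nu_1\log^2L$ & $\chi$\\
type 2 & $\mu_2$ & $\nu_2$ & \\
\hline
\end{tabular}
\end{center}
In both types, the requests for $a,c_1,c_2$ have total rate $\mu_i$.

For $z\in[1/2,9]$, define $\tau(z)$ by
\begin{equation}
\label{e:tau}
Le^{-\omega\tau(z)}+L'e^{-\ell\omega\tau(z)}=z .
\end{equation}
On average, $z$ ordinary objects per block receive no request in a period of length $\tau(z)$. The function $\tau$ is decreasing, and we put $\tmin=\tau(9)$ and $\tmax=\tau(1/2)$. The first term $\zeta(z)=Le^{-\omega\tau(z)}$ of~\eqref{e:tau} solves $\zeta+L'L^{-\ell}\zeta^\ell=z$. Hence, uniformly in $z$,
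\begin{equation}
\label{e:zeta}
\zeta(z)=\min(z,z_1)+o(1),\qquad 0\le z-\zeta(z)\le(z/z_1)^\ell .
\end{equation}
Since $\tau(z)-\tau_*=\omega^{-1}\log(7/\zeta(z))$, we have $\omega\tau(z)=\log L+O(1)$ and
\begin{equation}
\label{e:rates}
\mu_ie^{-\mu_i\tau(z)}=\nu_i\rho(z)+o(1),\qquad
e^{-\chi\tau(z)}=\frac{1+o(1)}{\log L},
\qquad\text{where }\ \rho(z)\triangleq\Big(\frac{\min(z,z_1)}{7}\Big)^{70}.
\end{equation}

\subsection{The limiting dynamics}
Let $U_i(t)$ be the fraction of the switches of type $i$ that are off, and let $U=(U_1,U_2)$. Let $nZ(t)$ be the number of ordinary objects that are not stored. If the cache is full and holds $G$ objects of switches, then $G\le7n$ and
\begin{equation}
\label{e:Z}
Z=1+G/n\in[1,8].
\end{equation}
When all switches are nominal, $Z$ equals $z(U)$, where $z(u)\triangleq7+u_1-u_2$. The eviction age should then be near $\tau(Z)$. By~\eqref{e:rates}, a switch should turn off at rate $\nu_i\rho(Z)$ and on at rate $\nu_i$. This suggests the equations
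\begin{equation}
\label{e:ode}
\dot u_i=\nu_i\big[\rho(z(u))(1-u_i)-u_i\big],\qquad i=1,2.
\end{equation}
They leave $[0,1]^2$ invariant. At an equilibrium $u_1=u_2=\rho/(1+\rho)$, which forces $z=7$. The only equilibrium is thus $u^*=(1/2,1/2)$. The CTA corresponds to this point.

\begin{lem}
\label{l:ttl}
Equation~\eqref{e:cta} has a solution, and every solution predicts a mean miss rate of $(7+o(1))\,\omega n$.
\end{lem}

The equilibrium is, however, repelling. For $\xi=u-u^*$, consider the positive definite form $V(u)=5\xi_1^2-16\xi_1\xi_2+15\xi_2^2$.

\begin{lem}
\label{l:ode}
There are absolute constants $z_1\in(7,8)$ and $V_1,\delta,\theta,H>0$ with the following properties. Let $\sK=\{u\in[0,1]^2:V(u)\ge V_1\}$.
\begin{itemize}
\item[(a)] The set $\{V\le3V_1\}$ lies within distance $1/10$ of $u^*$, and every solution of~\eqref{e:ode} satisfies $V(u(t))\ge\min\{e^tV(u(0)),3V_1\}$.
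\item[(b)] For every solution that starts in $\sK$, the window $[0,H]$ contains an interval of length $\theta$ on which $z(u)\ge z_1+3\delta$, and one on which $z(u)\le7-3\delta$.
\end{itemize}
\end{lem}

The next two lemmas connect the real cache to~\eqref{e:ode}. It will be essential that their exponents do not depend on $\ell$ or $L$.

\begin{lem}
\label{l:age}
For every $\eta\in(0,1/4)$ there is $\gamma>0$, depending only on $\eta$, with the following property. For any initial state and any interval of bounded length in $[2\tmax,\infty)$, with probability at least $1-Ce^{-\gamma n}$, the cache is full and
\[
\tau(Z(r)+\eta)\le A(r)\le\tau(Z(r)-\eta)
\]
at all times $r$ of the interval.
\end{lem}

\begin{lem}
\label{l:track}
For all $H',\eta>0$ there is $\gamma(H',\eta)>0$ such that the following holds whenever $\ell$, and then $L$, are large enough. Take any initial state and any $t\ge4\tmax$, and let $u$ solve~\eqref{e:ode} with $u(t)=U(t)$. With probability at least $1-Ce^{-\gamma(H',\eta)n}$,
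\[
\|U(r)-u(r)\|\le\eta\quad\text{and}\quad|Z(r)-z(u(r))|\le\eta\qquad\text{for all }r\in[t,t+H'].
\]
For fixed $d>0$, the same is true if the gates of type~2 have their rates doubled during $[t,t+d]$ and the last term of $\dot u_2$ is changed to $-2u_2$ during that interval. The constants may then depend on $d$.
\end{lem}

The four lemmas are proved in the appendices.

\subsection{The stationary regime}
Lemma~\ref{l:track} concerns bounded time intervals, so it does not by itself prevent the stationary distribution from concentrating at $u^*$. We exclude this by showing that leaving a neighborhood of $u^*$ is exponentially more likely than entering it.

\begin{proof}[Proof of Theorem~\ref{t:main}]
There are more than $k$ ordinary objects. Requesting $k$ of them in a fixed order leads from every list to the same list, so the stationary regime is unique. Lemma~\ref{l:ttl} gives the first claim with $m_0=9\omega$.

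\emph{Approaching $u^*$.} Choose $\eta_0$ so that every point of the square within distance $\eta_0$ of $\{V\ge2V_1\}$ belongs to $\sK$. The number $\gamma_0=\gamma(1,\eta_0)$ is an absolute constant. By Lemmas~\ref{l:ode}(a) and~\ref{l:track}, for all $t\ge1$,
\begin{equation}
\label{e:enter}
\Prob\big(U(t)\in\sK,\ U(t+1)\notin\sK\big)\le Ce^{-\gamma_0n}.
\end{equation}

\emph{Leaving $u^*$.} The modified equation of Lemma~\ref{l:track} has $\dot u_2=-1/2$ at $u^*$. If one of its solutions starts within distance $d/8$ of $u^*$, its second coordinate decreases by $d/2+O(d^2)$ in time $d$. Fix $d\le\min(1,\gamma_0/4)$ so small that such a solution ends at distance at least $d/8$ from $u^*$. By Lemma~\ref{l:ode}(a), there is an integer $H_1$ such that every solution of~\eqref{e:ode} that starts at distance at least $d/8$ from $u^*$ has $V\ge2V_1$ from time $H_1-2$ onward.

Start the cache from an arbitrary state. Let $\Q$ be the law under which the gates of type~2 have doubled rates during $[1,1+d]$. The event $\|U(1)-u^*\|\ge d/8$ has the same probability under $\Prob$ and $\Q$. If this probability is at least $1/2$, Lemma~\ref{l:track} gives $\Prob(U(H_1)\in\sK)\ge1/3$ for large $n$. Otherwise, it gives $\Q(U(H_1)\in\sK)\ge1/3$. The law $\Q$ doubles a Poisson intensity of total mass $2dn$, so $\E[(\mathrm d\Q/\mathrm d\Prob)^2]=e^{2dn}$. By the Cauchy--Schwarz inequality, in both cases
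\begin{equation}
\label{e:leave}
\Prob\big(U(H_1)\in\sK\big)\ge\alpha\triangleq\tfrac19e^{-2dn}.
\end{equation}

\emph{Comparing the two.} Let $p_t=\Prob(U(t)\notin\sK)$. The Markov property, \eqref{e:enter} and~\eqref{e:leave} give
\[
p_{t+H_1}\le(1-\alpha)p_t+CH_1e^{-\gamma_0n},\qquad t\ge1.
\]
In the stationary regime it follows that $p_t\le9CH_1e^{-\gamma_0n/2}$.

If the cache starts empty, the number of gate requests up to time $4\tmax$ is Poisson with mean $o(1)n$. So $U_1,U_2\ge0.9$ at that time, except with exponentially small probability. By Lemmas~\ref{l:ode}(a) and~\ref{l:track}, $p_t$ is exponentially small uniformly on $[1,1+H_1]$. The recursion extends this bound to all $t\ge1$.

\emph{The two phases.} From now on, all statements hold outside an event whose probability is exponentially small in $n$, and the exponent may depend on $\ell$ and $L$. We have $U(t)\in\sK$. By Lemmas~\ref{l:ode}(b) and~\ref{l:track}, the window $[t,t+H]$ contains an interval of length $\theta$ on which $Z\ge z_1+2\delta$, and one on which $Z\le7-2\delta$. By Lemma~\ref{l:age}, $A\ge\tmin$ throughout the window. We also use the fact, proved as Lemma~\ref{l:count} below, that counts of recently unrequested objects stay near their means.

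On the first interval, Lemma~\ref{l:age} gives $A\le A_-\triangleq\tau(z_1)$. A slow object that is not stored has not been requested for a time $\tmin$. The mean number of objects with this property is $n\zeta(9)=(z_1+o(1))n$, so at most $(z_1+\delta)n$ slow objects are absent. At least $\delta n$ fast objects must then be absent, and
\[
m\ge\delta\ell\omega n .
\]

On the second interval, Lemma~\ref{l:age} gives $A\ge A_+\triangleq\tau(7)>A_-$. The absent slow objects contribute at most $7\omega n$ to the miss rate. By~\eqref{e:zeta}, the mean number of fast objects unrequested for a time $\tau(7)$ is at most $n(7/z_1)^\ell\le n/(2\ell)$. So at most $n/\ell$ fast objects are absent, and they contribute at most $\omega n$. A request for a source can miss only if that source has not been requested for a time $\tmin$, which is the case for at most $n/200$ sources. Gates and leaves have rates $o(\omega)$. The switches therefore contribute at most $\omega n$, and $m\le9\omega n=m_0n$.

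The constants $\delta$, $\theta$ and $H$ are absolute, so we may take $\ell\ge18MH/(\delta\theta)$. This proves the second claim. The third follows by averaging over the window in the stationary regime.
\end{proof}

\section{Model extensions}
\label{s:extensions}
Theorem~\ref{t:main} does not rely on repeated requests for identical objects. Spread the rate of each object uniformly over a disc of radius $1/10$ around it, with ordinary objects and distinct switches placed at least $21$ apart. Distances change by at most $1/5$. Every distance within a switch differs from $R$ by more than $1/2$, and the distances from an object to the objects similar to it differ from one another by more than $1/2$. Each disc therefore contains at most one stored point, and the list of occupied discs evolves exactly as the list of objects did. The same holds for the TTL version. The theorem is thus valid in the continuous scenario of~\cite{neglia19}, with a bounded request density.

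If approximations within the radius are free, the expected cost per request is $C_r$ times the miss ratio, so the CTA underestimates the cost by the same factor. Since \simlru{} is a special case of \rndlru{}, the CTA cannot hold for the whole \rndlru{} family either.

\section{Conclusion and future work}
Under a bounded load per object, a large similarity cache is governed by a timer, but this timer may keep moving. Stationary independent requests and a planar geometry suffice to make it oscillate forever, and the characteristic time equation then describes an unstable equilibrium that the cache almost never visits. Any steady-state justification of the CTA for \simlru{} must include an assumption that rules out this behavior.

Our construction is an existence proof. Its blocks are very large, its rates are widely separated, and its miss ratio, although independent of $n$ in order of magnitude, is very small. It does not tell how often oscillations arise with realistic workloads, and it is compatible with the accuracy observed in~\cite{benmazziane22,benmazziane23}. We do not know whether \simlru{} can oscillate on a line, or whether \qlrud{} can oscillate at all. A stability test that can be applied to a solution of~\eqref{e:cta} would also be useful in practice.

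\appendices

\section{Proof of Lemma~\ref{l:ode}}
\begin{proof}
Consider first the \emph{uncapped} system, in which $\rho(z)$ is replaced by $(z/7)^{70}$. Its only equilibrium is also $u^*$, and its Jacobian there is
\[
J=\begin{pmatrix}9&-15\\5&-7\end{pmatrix}.
\]
A direct computation gives $\nabla V\cdot J\xi=2V$, so $\dot V=2V+O(\|\xi\|^3)$. Choose $V_0>0$ such that the ellipse $\{V\le V_0\}$ lies within distance $1/10$ of $u^*$ and $\dot V\ge V$ on it.

A periodic orbit of a planar system encloses an equilibrium~\cite[Ch.~VII]{hartman}. A periodic orbit of the uncapped system cannot meet $\{V<V_0\}$, and so it encloses this whole set. Fix $z_1$ strictly between $7$ and the maximum of $z(u)$ on the ellipse. Then $z_1<8$, and every periodic orbit of the uncapped system has a point with $z(u)>z_1$.

We now return to~\eqref{e:ode} with this $z_1$. Its vector field is Lipschitz and agrees with the uncapped one where $z(u)\le z_1$. Choose $V_1\le V_0/3$ so that $z(u)<z_1$ on $\{V\le3V_1\}$. Then $\dot V\ge V$ on that set, which proves (a).

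A solution that starts in $\sK$ stays in $\sK$, which is compact and contains no equilibrium. By the Poincar\'e--Bendixson theorem~\cite[Ch.~VII]{hartman}, its limit set is a periodic orbit. This orbit encloses $u^*$, so it has a point with $z(u)<7$. It also has a point with $z(u)>z_1$, since otherwise it would be a periodic orbit of the uncapped system that contradicts the choice of $z_1$.

Every solution from $\sK$ therefore has $z(u)<7$ at some positive time and $z(u)>z_1$ at another. Both inequalities persist, with a positive margin, for nearby times and nearby initial points. Covering $\sK$ by finitely many such neighborhoods yields $\delta$, $\theta$ and $H$.
\end{proof}

\section{Proof of Lemma~\ref{l:age}}
We start with an estimate that concerns the requests alone.

\begin{lem}
\label{l:count}
Select the same objects in every block, and fix $s\in(0,\tmax]$. Let $N(r,s)$ count the selected objects that have no request in $(r-s,r]$, and suppose that its mean is $nf(s)$ with $f(s)\le9$. For every $\eta\in(0,1)$ there is $\gamma>0$, depending only on $\eta$, such that with probability at least $1-Ce^{-\gamma n}$ we have $|N(r,s)/n-f(s)|\le\eta$ for all $r$ in a given interval of bounded length in $[2\tmax,\infty)$.
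\end{lem}

\begin{proof}
By continuity, choose $\epsilon<s$ with $|f(s\pm\epsilon)-f(s)|\le\eta/2$. There is a finite family of windows, independent of $n$, such that each $(r-s,r]$ contains a member of length $s-\epsilon$ and is contained in a member of length $s+\epsilon$. For each member, the count is a sum of independent indicators with mean at most $10n$. By Chernoff's bound, it deviates from its mean by more than $\eta n/2$ with probability at most $2e^{-\gamma n}$, where $\gamma$ depends only on $\eta$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:age}]
Select the ordinary objects. Apply Lemma~\ref{l:count} with tolerance $\eta/4$ to $s=\tau(z)$, for $z$ in a grid of mesh at most $\eta/4$ in $[1/2,9]$. By monotonicity in $s$, with the required probability,
\[
|N(r,\tau(z))/n-z|\le\eta/2\qquad\text{for all $r$ and all }z\in[1/2,9].
\]
A request for an ordinary object always stamps it. Since $N(r,\tmax)<n$, more than $k$ objects have been stamped. So the cache is full and~\eqref{e:Z} applies.

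For $z=Z(r)+\eta$ we have $N(r,\tau(z))>nZ(r)$. Some stored object then has a stamp of age at least $\tau(z)$, so $A(r)\ge\tau(z)$. For $z=Z(r)-\eta$ we have $N(r,\tau(z))<nZ(r)$. Some object with a stamp of age less than $\tau(z)$ is then absent, so $A(r)\le\tau(z)$.
\end{proof}

\section{Proofs of Lemmas~\ref{l:track} and~\ref{l:ttl}}
\subsection{One switch during one step}
\label{a:one}
Fix a small $\Delta>0$ before choosing $\ell$ and $L$. Let $I=[t,t+\Delta]$ and $I^+=[t-\tmax,t+\Delta]$. Assume that, in a neighborhood of $I^+$, an object is stored exactly when its stamp has age at most $A(r)$, and that $\tmin\le A(r)\le\tmax$. The function $A$ may depend on the requests in any way. The argument thus covers both the real cache and a TTL cache.

We define the following terms for the gate $b$; they apply to $b'$ by reflection.
\begin{itemize}
\item The gate is \emph{$s$-starved} at time $r$ if none of $a,c_1,c_2$ is requested in $(r-s,r)$.
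\item An \emph{$s$-gap} starts at $r$ if one of $a,c_1,c_2$ is requested at $r$ and none of them in $(r,r+s]$.
\item An \emph{$s$-opening} occurs at $r$ if $b$ is requested at $r$ and neither $c_1$ nor $c_2$ is requested in $(r-s,r)$.
\end{itemize}

Suppose $A(r^-)\ge s$. If $b$ is evicted at time $r$, it is $s$-starved: it has been stored without being stamped for a time $s$, and any request for $a,c_1,c_2$ would have stamped it. If $b$ is inserted at time $r$, there is an $s$-opening: a more recent request for a leaf would have stamped that leaf or $b$, and the stamped object would still be stored.

By~\eqref{e:rates}, for a switch of type $i$ and $s=\tau(z)$, gaps and openings of a given gate occur with respective intensities
\begin{equation}
\label{e:intensities}
\nu_i\rho(z)+o(1)\qquad\text{and}\qquad\nu_i+o(1).
\end{equation}
The probability that the gate is $s$-starved at some point of an interval of length $D$ is at most $(1+\mu_iD)e^{-\mu_is}$.

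\emph{Occupancy.} Call the switch \emph{active} if, at some time in $I^+$, one of its gates is $\tmin$-starved or has a $\tmin$-opening. This event depends only on the requests to the switch, and it has probability $O(\Delta)+o(1)$. If the switch is not active, its set of stored gates is constant on $I^+$. If in addition each source and each leaf is requested in $(r-\tmin,r]$, where $r\in I$, then the switch is nominal at time $r$. Indeed, each of these requests has stamped an object that is still stored. So every leaf that is not similar to a stored gate is stored, and so is exactly one source.

\emph{Transitions.} Call the switch \emph{exceptional} if one of the following events occurs.
\begin{itemize}
\item[(E1)] A gate is $\tmin$-starved or has a $\tmin$-opening at some time in $[t,t+\tmax]$.
\item[(E2)] For some $r\in I$, neither source is requested in $(r-\tmin,r)$.
\item[(E3)] A gate request in $I^+$ is within time $2\tmax$ of another gate request or of the start of a $\tmin$-gap.
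\item[(E4)] The interval $I$ contains both a $\tmin$-opening and the start of a $\tmin$-gap, for either gate.
\end{itemize}
These events also depend only on the requests to the switch. The first has probability $o(1)$. The second has probability at most $L^{70-140+o(1)}=o(1)$, because the sources have total rate $(140+o(1))\omega$. The third has probability $O(\tmax\log^4L)=o(1)$, by counting pairs. A gap and an opening that are more than $2\tmax$ apart depend on disjoint time windows, so by~\eqref{e:intensities} the expected number of such pairs in $I$ is $O(\Delta^2)$. Hence
\begin{equation}
\label{e:exceptional}
\Prob(\text{the switch is exceptional})=O(\Delta^2)+o(1).
\end{equation}

Consider a switch that is not exceptional. As (E1) fails, no gate is inserted or evicted in $[t,t+\tmax]$, and any later eviction in $I$ is preceded by a gap that starts after $t$. As (E4) fails, the switch changes between on and off at most once in $I$. Suppose now that, throughout $I$,
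\begin{equation}
\label{e:sandwich}
s_-\le A\le s_+,\qquad s_\pm=\tau(z_\pm),\qquad z_\pm=z+O(\Delta).
\end{equation}

\emph{Case 1: the switch is on at time $t$}, say with $b$ stored. It can turn off only if an $s_-$-gap of $b$ starts in $(t,t+\Delta]$. Conversely, it does turn off if an $s_+$-gap of $b$ starts in $(t,t+\Delta-2\tmax]$. During that gap only a gate request could stamp $b$, and there is none because (E3) fails. So the age of its stamp exceeds $s_+$.

\emph{Case 2: the switch is off at time $t$.} As (E2) fails, at every time in $I$ some recent request for a source has stamped an object that is still stored. While the switch is off, that object is a source. Since each source blocks the insertion of the other, it is always the same one, say $a'$. Only $b$ can then be inserted, and this requires an $s_-$-opening of $b$ in $(t+\tmax,t+\Delta]$. Conversely, suppose that $b$ has an $s_+$-opening in that interval while the switch is still off. The leaves $c_1,c_2$ can be stamped only by their own requests and by requests for $b$. As (E3) fails, their stamps are older than $s_+$. No object similar to $b$ is stored, and $b$ is inserted.

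In each case, the necessary event and the sufficient event depend only on requests after time $t$. Each has the form $\{X\ge1\}$, where $X$ counts gaps or openings. The mean of $X$ is given by~\eqref{e:intensities}. Moreover, $\E X(X-1)=O(\Delta^2)+o(1)$: two gaps of one gate cannot overlap, and close pairs of openings are counted as in (E3). Since $\E X-\frac12\E X(X-1)\le\Prob(X\ge1)\le\E X$, both events have probability
\begin{equation}
\label{e:flip}
\nu_i\rho(z)\Delta+O(\Delta^2)+o(1)\ \text{ in Case 1},\qquad
\nu_i\Delta+O(\Delta^2)+o(1)\ \text{ in Case 2}.
\end{equation}

\subsection{Proof of Lemma~\ref{l:track}}
\begin{proof}
Fix $\Delta$, and take $\ell$ and $L$ so large that all the $o(1)$ terms above are at most $\Delta^2$. Here \emph{with high probability} means with probability at least $1-Ce^{-\gamma n}$, where $\gamma$ depends only on $\Delta$.

Consider one step $I=[t,t+\Delta]$. By Lemma~\ref{l:age} with $\eta=\Delta$ and by~\eqref{e:Z}, the assumption of Appendix~\ref{a:one} holds with high probability. Different switches receive independent requests. By Hoeffding's inequality, with high probability only $O(\Delta)n$ switches are active and only $O(\Delta^2)n$ are exceptional. By Lemma~\ref{l:count}, with high probability, at each time in $I$ only $O(\Delta)n$ sources and leaves have been unrequested for a time $\tmin$. On these events, all but $O(\Delta)n$ switches are nominal at each time in $I$, and
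\begin{equation}
\label{e:within}
U(r)=U(t)+O(\Delta),\qquad Z(r)=z(U(t))+O(\Delta),\qquad r\in I.
\end{equation}
Lemma~\ref{l:age} then gives~\eqref{e:sandwich} with $z=z(U(t))\in[6,8]$ and $z_\pm=z\mp K\Delta$, for an absolute constant $K$.

Now condition only on the history up to time $t$. It determines $s_\pm$, which switches are on, and the relevant gate of each switch. (If a switch is off and stores no source, choose its gate arbitrarily; on the events above it is exceptional.) The necessary and the sufficient events of Cases~1 and~2 are conditionally independent across switches, and their probabilities are given by~\eqref{e:flip}. By Hoeffding's inequality, their counts are within $\Delta^2n$ of their conditional means with high probability. Intersecting all these events, we obtain
\[
U_i(t+\Delta)-U_i(t)=\Delta\,\nu_i\big[\rho(z(U(t)))\,(1-U_i(t))-U_i(t)\big]+O(\Delta^2)
\]
with high probability.

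This is one step of the Euler scheme for~\eqref{e:ode}, whose vector field is Lipschitz. We take a union bound over $\lceil H'/\Delta\rceil$ steps. By Gronwall's inequality and~\eqref{e:within}, both errors in the lemma are $O(\Delta e^{O(H')})$. It suffices to choose $\Delta$ small in terms of $H'$ and $\eta$.

For the modified rates, choose $\Delta$ so that $d/\Delta$ is an integer. During the first $d/\Delta$ steps the intensity of openings doubles for type~2, and the other estimates change only in their absolute constants.
\end{proof}

\subsection{Proof of Lemma~\ref{l:ttl}}
\begin{proof}
In the TTL cache, blocks are independent. The stationary state of a block is determined by the finitely many requests that follow its last idle period longer than $T$. For each fixed $T$, this state is almost surely unchanged by a sufficiently small change of $T$. The expected occupancy of a block is therefore continuous in $T$. It tends to $0$ as $T\to0$ and exceeds $\kappa$ for large $T$, so~\eqref{e:cta} has a solution.

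Let $T$ be any solution. Let $g\in[0,7]$ be the expected number of stored objects in the two switches of a block, and let $z=Le^{-\omega T}+L'e^{-\ell\omega T}$. Equation~\eqref{e:cta} reads $L+L'-z+g=\kappa$. Thus $z=1+g\in[1,8]$ and $T=\tau(z)$.

We apply Appendix~\ref{a:one} with $A=s_-=s_+=T$. Let $w_i$ be the stationary probability that a switch of type $i$ is off. Stationarity, \eqref{e:exceptional} and~\eqref{e:flip} give
\[
\rho(z)(1-w_i)-w_i=O(\Delta)+o(1),\qquad i=1,2,
\]
and so $w_1-w_2=O(\Delta)+o(1)$. Each switch is nominal with probability $1-O(\Delta)-o(1)$, which gives $g=6+w_1-w_2+O(\Delta)+o(1)$. As $\Delta$ is arbitrary, $z=7+o(1)$, uniformly over all solutions.

The ordinary objects of a block have mean miss rate $\omega[\zeta(z)+\ell(z-\zeta(z))]$. Since $z_1>7$, \eqref{e:zeta} shows that this equals $(7+o(1))\omega$. A request for a source misses with probability $o(1)$, and gates and leaves have rates $o(\omega)$, so the switches add only $o(\omega)$.
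\end{proof}

\end{document}
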